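# A Characterization of the Classes of Continuous Systems that Admit a Convergent Stochastic Rootfinding Procedure

Claude

*Autonomous unpublished manuscript*

Keywords: stochastic approximation, natural rootfinding procedure, cluster point property, stable roots, Baire category

## ABSTRACT

Let $F:[0,1]^d\to\Re^m$ be an unknown continuous system that can be estimated at any point by a simulation with bounded variance. We want the simulated points $X_1,X_2,\ldots$ themselves to approach the roots of $F$. For an arbitrary class of continuous systems we give necessary and sufficient conditions for one procedure to achieve $F(X_n)\to0$ *a.s.*, or *a.s.* convergence to a single root, throughout the class. The presence of a root must be certifiable on ever smaller sets by countably many local conditions. These must be open if the bias vanishes at an unknown rate, and closed in an $L^1$ sense if the bias is zero or inversely proportional to the run length.

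In the second case, one procedure converges to a root of every Hölder continuous system that has a root. A class defined by moduli of continuity can be solved exactly when the moduli have a common majorant up to constants. A change of sign suffices for convergence to a single root when $m=1$, but Brouwer's boundary condition does not when $m=d\ge2$.

We also construct an estimator that has Simon's cluster point property for every continuous system and every adaptive design along which the bias vanishes. The resulting natural rootfinding procedure gives $F(X_n)\to0$ *a.s.* whenever the bias vanishes and all small uniform perturbations of $F$ have roots.

## 1 Introduction

Let $F:B\to\Re^m$ be an unknown continuous function on the parameter space $B=[0,1]^d$ of a stochastic model. A simulation run of length $t_n$ at $X_n$ returns a noisy and possibly biased estimate $Y_n$ of $F(X_n)$. Following Robbins and Monro (1951), we ask that the settings $X_n$ themselves approach a root, and we require this almost surely. A search that keeps revisiting all of $B$ can always report points where $F$ is nearly zero. A convergent procedure has a harder task: it takes only finitely many observations outside any neighborhood of the roots, and must still be right with probability one. The distinction matters whenever $X_n$ is a dose or an operating point.

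Convergence theorems for stochastic approximation usually assume a sign, monotonicity or Lyapunov condition (Blum (1954), Kushner and Yin (1997)). Without one, the limit set need not consist of roots (Benaïm (1996)). Recent alternatives treat scalar problems (Frazier, Henderson and Waeber (2019), Yu, Banerjee and Ritov (2025)) or monotone systems (Yoon and Loizou (2026)).

Simon (1998) sought to remove such conditions with the "natural rootfinding procedure", which simulates at a root of the current estimate of $F$, or at a random point if that estimate has no root. He proved $F(X_n)\to0$ when $F$ changes sign ($m=1$) or has a smooth root of full rank, provided the estimates have a "cluster point property". He verified the property only for estimators built from likelihood ratios, and left the general case open. Procedures of this type can fail. Iterated least squares may settle at the wrong point even for linear $F$ (Lai and Robbins (1982)). On a finite set of doses, no design that always treats at its current estimate is strongly consistent for all increasing response curves (Azriel, Mandel and Rinott (2011)).

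Behind these results lies the question of what must be known about $F$ for *any* procedure to converge. Theorem 1 answers it for every class of continuous systems, under both of the simulation models in Simon's paper. In the more general model the bias vanishes at an unknown rate. For classes with unique roots the answer is then simple: a root must survive every small local perturbation that stays within the class (corollary 1.1).

In the second model the bias is $O(1/t)$, and the answer is the same as for the classical model of unbiased observations with bounded variance. It has the following consequences.

- The systems with roots near a given $F_0$ can all be solved by one procedure if and only if every small perturbation of $F_0$ has a root (theorem 2). In particular, continuity and a unique root are not enough.
- One procedure converges to a single root for every Hölder continuous system that has a root. The exponent and constant are unknown, $m$ and $d$ are arbitrary, and the roots may be tangential or form a continuum. Theorem 3 determines exactly which families of moduli can replace the Hölder moduli.
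- For merely continuous systems, a change of sign permits convergence to a single root when $m=1$. The corresponding boundary condition does not when $m=d\geq2$, although it permits $F(X_n)\to0$ (theorem 4).

We also give a generally applicable estimator with the cluster point property (theorem 5). With it, Simon's procedure solves every continuous system whose roots cannot be removed by a small perturbation (theorem 6).

The closest relative of theorem 1 is the topological criterion of Dembo and Peres (1994), following Cover (1973), for deciding between hypotheses with finitely many errors. Open sets and countable unions of closed sets play similar roles there. Their data are i.i.d., whereas our procedure chooses its data and must eventually stop testing each hypothesis it relies on. Our search is a nested form of identification by enumeration (Gold (1967)). The observation that finitely many runs elsewhere are never decisive is the mechanism in Azriel, Mandel and Rinott (2011). A contrast between one and two dimensions for Brouwer's theorem is also known in computable analysis (Brattka, Le Roux, Miller and Pauly (2019)).

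Section 2 sets up the model. In section 3 we prove the characterization and apply it. Section 4 treats the estimator and the natural procedure, and section 5 discusses the scope of the results.

## 2 A Framework for Simulation Based Rootfinding

For nonempty compact $D\subset B$, let $C(D)$ be the space of continuous $G:D\to\Re^m$ with norm $\|G\|_D=\max_{x\in D}\|G(x)\|$. Members of $C(B)$ are called systems, and $\omega_F$ is the modulus of continuity of $F$.

The dyadic cubes of level $k$ are the $2^{kd}$ closed cubes of side $2^{-k}$ into which $B$ divides. Let $\mathcal D$ be the countable family of nonempty sets obtained from dyadic cubes by finite unions and intersections. For nonempty compact $Z\subset B$, let $Z^{(k)}\in\mathcal D$ be the union of the cubes of level $k$ that meet $Z$. These sets are neighborhoods of $Z$ in $B$, and they shrink to $Z$.

A simulation of $F$ specifies, measurably, the law of an output $Y$ for each $x\in B$ and run length $t\ge1$. Put

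$$\beta(t)=\sup_x\|E(Y)-F(x)\|,\qquad v(t)=\sup_xE\|Y-E(Y)\|^2 .$$

We always assume that $\beta$ and $v$ are bounded. No bounds or constants are known to the procedure.

**Definition 1** *A simulation is "uniformly consistent" if $\beta(t)+v(t)\to0$ as $t\to\infty$, and "standard" if $\beta(t)+v(t)=O(1/t)$. The "Gaussian simulation" has $Y\sim N(F(x),t^{-1}I)$.*

The first two notions correspond to definition 2 and remark 1 of Simon (1998).

Let $\mathcal F_n$ be generated by $Y_1,\ldots,Y_n$ and a sequence of auxiliary random numbers. A procedure chooses an $\mathcal F_{n-1}$ measurable pair $(X_n,t_n)$. Given $\mathcal F_{n-1}$, the output $Y_n$ has the law specified at that pair.

**Definition 2** *A class $\mathcal M\subset C(B)$ is "solvable" under a type of simulation if one procedure gives $F(X_n)\to0$ a.s. for every $F\in\mathcal M$ and every simulation of $F$ of that type. It is "strongly solvable" if the procedure can be chosen so that $X_n$ converges a.s. to a root of $F$, possibly a random one.*

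The two notions agree when each member of $\mathcal M$ has exactly one root.

**Definition 3** *$F$ is "stable on $D$" if every $G\in C(D)$ with $\|G-F\|_D$ sufficiently small has a root in $D$. It is "stable" if it is stable on $B$.*

This is the notion of a stable value in Hurewicz and Wallman (1941). Examples are scalar functions that take both signs, systems of nonzero Brouwer degree, and $C^1$ systems with an interior root where the Jacobian has rank $m$.

## 3 Main Results

### 3.1 The Refinement Property

**Definition 4** *A "certificate" is a pair $(D,A)$, where the domain $D\subset B$ is nonempty and compact and $A\subset C(D)$. A system $F$ satisfies it if $F|_D\in A$. The certificate is "open" if $A$ is open for $\|\cdot\|_D$. It is "closed" if, for some probability measure $\mu$ on $D$, the set $A$ is closed in $C(D)$ for the seminorm $\|G\|_\mu=\int\|G\|\,d\mu$.*

We treat the two kinds of solvability together. Call $D$ "$\delta$-small for $F$" if $\|F\|_D<\delta$. In the strong version of every statement, this term also requires $\operatorname{diam}D<\delta$.

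**Definition 5** *A countable family $\mathcal K$ of certificates has the (strong) "refinement property" for $\mathcal M$ if*

*(a) every $F\in\mathcal M$ satisfies a member of $\mathcal K$, and*

*(b) whenever $F\in\mathcal M$ satisfies $(D,A)\in\mathcal K$ and $\delta>0$, it satisfies some $(D',A')\in\mathcal K$ such that $D'\subset D$ is $\delta$-small for $F$.*

By (b) and compactness,

$$F\in\mathcal M\text{ satisfies }(D,A)\in\mathcal K\quad\Longrightarrow\quad F\text{ has a root in }D.\tag{3.1}$$

The model example is bisection, where $D=[p,q]$ and $A=\{f:f(p)\le0\le f(q)\}$.

We next show how to test a certificate without leaving its domain. An "evaluation" at $x$ is an average of runs at $x$. The $\ell$th evaluation made by the procedure uses $\ell^4$ runs of length $\ell^2$. The procedure works in stages $j=1,2,\ldots$, each consisting of one test and at least one evaluation.

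To each certificate $(D,A)$ and each "depth" $k\ge1$ we attach countably many tests. In the strong version we do so only if $\operatorname{diam}D<1/k$. At stage $j$ such a test evaluates $F$ on a finite $1/j$-net of $D$, contained in $D$, and fails unless all the values obtained have norm less than $1/k$. It has one further requirement.

- *Open certificates.* There is one test for each $G$ in a countable dense subset of $C(D)$ and each rational $r>0$ such that the closed ball of radius $r$ about $G$ lies in $A$. It requires the values on the net to be within $r$ of those of $G$.
- *Closed certificates.* By separability, $C(D)\setminus A$ is a countable union of balls $\{G:\|G-G_i\|_\mu<r_i\}$. There is one test. It evaluates $F$ at $j^7$ independent points with law $\mu$, and forms the sample mean estimate of $\|F-G_i\|_\mu$. It requires this estimate to be at least $r_i-2/j$ for every $i\le j$ with $\|G_i\|_D\le j$.

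The random points for all tests and stages are drawn in advance. Let $\epsilon_j$ be the supremum of the evaluation errors at stages $j,j+1,\ldots$.

**Lemma 1** *Let $\mathcal K$ be countable. Suppose its members are open and the simulation is uniformly consistent, or its members are closed and the simulation is standard. However the tests are scheduled, a.s. $\epsilon_j\to0$ and*

*(i) if a test passes infinitely often then $F$ satisfies its certificate;*

*(ii) if $F$ satisfies $(D,A)\in\mathcal K$ and $D$ is $1/k$-small for $F$, then some test of depth $k$ for $(D,A)$ fails only finitely often.*

**Proof:** By Chebyshev's inequality, the $\ell$th evaluation differs from its conditional mean by more than $1/(2\ell)$ with probability $O(\ell^{-2})$. So *a.s.* its error is eventually at most $\beta(\ell^2)+1/(2\ell)$. Evaluations at stage $j$ have $\ell\ge j$. Hence $\epsilon_j\to0$, and for a standard simulation $\epsilon_j\le1/j$ eventually. In particular, if $\|F\|_D<1/k$ then the first requirement of a test is eventually always met.

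If the open test $(G,r)$ passes infinitely often, then $\|F-G\|_D\le r$ by continuity, so $F|_D\in A$. Conversely, if $F|_D\in A$, some admissible pair has $\|F-G\|_D<r$, and its requirement is eventually always met.

For a closed certificate, first use exact values of $F$ in the sample means. The probability that one of those examined at stage $j$ errs by more than $1/j$ is at most $j\cdot j^2(\|F\|_B+j)^2/j^7$, which is summable. Thus the actual estimates eventually all have error at most $2/j$. If $F|_D\in A$, then $\|F-G_i\|_\mu\ge r_i$ for all $i$, and the requirement is eventually always met. Otherwise $\|F-G_i\|_\mu<r_i$ for some $i$, and it is eventually always violated. There are only countably many tests, so these conclusions hold simultaneously. □

For necessity we need to know how the probability of staying in a set depends on the system. Fix any procedure. For bounded measurable $g:B\times[1,\infty)\to\Re^m$, let $P_g$ be the law of the experiment when $Y_n\sim N(g(X_n,t_n),t_n^{-1}I)$. Define

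$$E(D,N)=\{X_n\in D\text{ for all }n\ge N\},\qquad p(g,D)=P_g\Big(\bigcup_NE(D,N)\Big),$$

and let $\nu=\sum_{n\geq1}2^{-n}P_0(X_n\in\cdot)$.

**Lemma 2** *(i) If $g_j(x,t)\to g(x,t)$ for all $t$ and all $x$ outside a $\nu$-null set, then*

$$\limsup_jP_{g_j}(E(D,N))\le P_g(E(D,N)).$$

*(ii) If $g=g'$ on $D\times[1,\infty)$, then $p(g,D)>0$ if and only if $p(g',D)>0$.*

*(iii) Suppose that $P_g$-a.s. $F(X_n)\to0$ (in the strong version, $X_n$ converges to a root of $F$). If $D\in\mathcal D$, $p(g,D)>0$ and $\delta>0$, then $p(g,D')>0$ for some $D'\in\mathcal D$, $D'\subset D$, that is $\delta$-small for $F$.*

**Proof:** On $\mathcal F_n$, the density of $P_g$ with respect to $P_0$ is

$$L_n(g)=\exp\sum_{i=1}^nt_i\Big(\langle g(X_i,t_i),Y_i\rangle-\tfrac12\|g(X_i,t_i)\|^2\Big).$$

The events $E_n=\{X_i\in D,\ N\le i\le n\}$ decrease to $E(D,N)$.

In (i), $L_n(g_j)\to L_n(g)$ $P_0$-*a.s.*, so Scheffé's lemma gives $P_{g_j}(E_n)\to P_g(E_n)$. The limsup is therefore at most $P_g(E_n)$ for every $n$. Let $n\to\infty$.

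In (ii), the ratio $L_n(g')/L_n(g)$ equals $\Lambda=L_{N-1}(g')/L_{N-1}(g)$ on $E_n$. This variable is positive and $P_g$-integrable. Letting $n\to\infty$ gives $P_{g'}(E(D,N))=\int_{E(D,N)}\Lambda\,dP_g$, which proves (ii).

In (iii), let $Z$ be the set of cluster points of $\{X_n\}$. Almost surely $Z^{(k)}$ is $\delta$-small for large $k$, and it contains $X_n$ for all large $n$. So almost every path that eventually stays in $D$ eventually stays in a $\delta$-small set $D\cap Z^{(k)}\in\mathcal D$. As $\mathcal D$ is countable, one such set has positive probability. □

### 3.2 The Characterization Theorem

**Theorem 1** *Let $\mathcal M$ be any subset of $C(B)$.*

*(i) $\mathcal M$ is solvable under uniformly consistent simulations if and only if some countable family of open certificates has the refinement property for $\mathcal M$.*

*(ii) $\mathcal M$ is solvable under standard simulations if and only if it is solvable under the Gaussian simulation, and this holds if and only if some countable family of closed certificates has the refinement property for $\mathcal M$.*

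*Both statements remain true with "strongly solvable" and "strong refinement property".*

**Proof:** *Sufficiency in (i) and (ii).* Add a test $T_0$ of depth $0$ and domain $B$, which makes one evaluation and always passes. The "successors" of a test of depth $k$ are the tests of depth $k+1$ whose domains lie in its domain. For each test fix a list in which each successor appears infinitely often.

The procedure keeps a stack of tests, initially $T_0$ alone. At each stage it performs the top test. If the test fails it is removed. If it passes, the next unused entry of its list is placed on top of it, unless the list is empty.

Let $F\in\mathcal M$, and work on the event of lemma 1. We claim that the depth of the top test tends to infinity. Suppose its lower limit is $k<\infty$. From some stage on, the test $T$ at depth $k$ is never removed, and it is on top infinitely often. It therefore passes infinitely often, so either $k=0$ or $F$ satisfies its certificate. By the refinement property and lemma 1(ii), $T$ has a successor $T'$ that fails only finitely often. At some stage after its last failure, $T'$ is placed on $T$, and it is then never removed. This contradicts the choice of $k$.

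Now fix $k\geq1$ and consider the last stage at which the top test has depth $k$. This stage has index at least $k$, and the test passes. Its domain $D_k$ therefore satisfies

$$\|F\|_{D_k}\le1/k+\epsilon_k+\omega_F(1/k).$$

All later runs are made in $D_k$, so $F(X_n)\to0$. In the strong version $\operatorname{diam}D_k<1/k$ as well, so $X_n$ converges to a root.

*Necessity in (ii).* The Gaussian simulation is standard, so it suffices to start from a procedure that solves $\mathcal M$ under it. For $D\in\mathcal D$ with $\nu(D)>0$ and integers $N,q\ge1$, put

$$A_{D,N,q}=\{G\in C(D):P_{G1_D}(E(D,N))\ge1/q\},$$

where $G1_D$ is $G$ extended by zero. An $L^1$ convergent sequence has an a.e. convergent subsequence. So by lemma 2(i) these certificates are closed, with $\mu=\nu(\,\cdot\mid D)$.

Note that $p(F,D)>0$ implies $\nu(D)>0$, since $P_F$ and $P_0$ are equivalent on each $\mathcal F_n$. By lemma 2(ii), $F$ satisfies one of our certificates with domain $D$ exactly when $p(F,D)>0$. Thus (a) holds with $D=B$, and (b) is lemma 2(iii).

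*Necessity in (i).* Let $\mathcal B$ be the Banach space of continuous $b:B\times[1,\infty)\to\Re^m$ that tend to zero uniformly in $x$ as $t\to\infty$, with the supremum norm. For each $b\in\mathcal B$, $P_{F+b}$ comes from a uniformly consistent simulation of $F$. For $D\in\mathcal D$ and $F\in C(B)$ define

$$W(F,D)=\{b\in\mathcal B:p(F+b,D)>0\}.$$

By lemma 2(ii) this set depends only on $F|_D$. Let $A_D$ consist of the restrictions $F|_D$ for which $W(F,D)$ is not meager.

We show that $A_D$ is open. The set $W(F,D)$ is the union over $N$ and $q$ of the sets $\{b:P_{F+b}(E(D,N))\ge1/q\}$, which are closed by lemma 2(i). If $F|_D\in A_D$, one of them contains a ball $\|b-b_0\|<2\epsilon$. Let $\|G-F\|_B<\epsilon$ and $\|b-b_0\|<\epsilon$. The functions

$$b_j(x,t)=b(x,t)+e^{-t/j}\big(G(x)-F(x)\big)$$

lie in that ball, and $F+b_j\to G+b$ pointwise. Lemma 2(i) gives $P_{G+b}(E(D,N))\ge1/q$. Hence $W(G,D)$ contains a ball, and $G|_D\in A_D$. By the Tietze extension theorem, each member of $C(D)$ within $\epsilon$ of $F|_D$ is the restriction of such a $G$. So $A_D$ is open.

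Condition (a) holds because $W(F,B)=\mathcal B$. If $F\in\mathcal M$, lemma 2(iii) shows that $W(F,D)$ is covered by the countably many sets $W(F,D')$ with $D'\subset D$ $\delta$-small for $F$. If $W(F,D)$ is not meager, then one of these is not meager. This is (b). □

**Remark 1** *Sufficiency in (ii) used only bounded variance and a bias of order $o(1/\ell)$ in the $\ell$th evaluation. Necessity applies in particular to procedures with $t_n\equiv1$. So (ii), and theorems 2 to 4 below, also apply to unbiased observations with bounded variance and no choice of run length.*

**Corollary 1.1** *Suppose each member of $\mathcal M$ has exactly one root. Then $\mathcal M$ is solvable under uniformly consistent simulations if and only if, for each $F\in\mathcal M$ and each closed ball $D$ of $B$ centered at its root, there is an $\epsilon>0$ such that every $G\in\mathcal M$ with $\|G-F\|_D<\epsilon$ has its root in $D$.*

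**Proof:** If $\mathcal M$ is solvable then it is strongly solvable. So $F$ satisfies an open certificate, from a family given by theorem 1, whose domain has diameter less than the radius of $D$. By (3.1) that domain lies in $D$. Every $G\in\mathcal M$ close to $F$ on $D$ satisfies the same certificate, and (3.1) applies again.

Conversely, for $D\in\mathcal D$ let $A_D$ be the set of $g\in C(D)$ such that all $G\in\mathcal M$ sufficiently close to $g$ on $D$ have their root in the interior of $D$ relative to $B$. This set is open. By hypothesis, $F\in\mathcal M$ satisfies $(D,A_D)$ exactly when its root $x^*$ is interior to $D$. The domains $B$ and $\{x^*\}^{(k)}$ then give (a) and (b). □

**Remark 2** *On $[0,1]$ let $f_{a,b}(x)=\min(a+|x-\frac14|,\,b+|x-\frac34|)$, where $a,b\in[0,\frac14]$ and exactly one of $a,b$ is zero. As $a\downarrow0$, $f_{a,0}\to f_{0,1/4}$ uniformly on $[\frac18,\frac38]$. So this class is not solvable under uniformly consistent simulations. By theorem 3 it is solvable under standard ones.*

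**Corollary 1.2** *Under uniformly consistent simulations, the class of all stable systems is solvable. The class of stable systems whose set of roots is totally disconnected (for example, countable) is strongly solvable.*

**Proof:** For $D\in\mathcal D$ let $A_D$ be the open set of functions stable on $D$. Condition (a) holds with $D=B$. For (b) we use the splitting argument familiar from essential components (Kinoshita (1952)).

Let $F$ be stable on $D$, and let $Z$ be its set of roots in $D$. For the first assertion take $r=1$ and $Z_1=Z$. For the second, partition $Z$ into compact sets $Z_1,\ldots,Z_r$ of diameter less than $\delta/2$. For large $k$ the sets $D_i=D\cap Z_i^{(k)}$ are disjoint and $\delta$-small. Choose continuous $\chi_i:D\to[0,1]$, equal to $1$ near $Z_i$ and supported in the interior of $D_i$ relative to $D$. Where no $\chi_i$ equals $1$, we have $\|F\|\ge\eta$ for some $\eta>0$.

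Suppose $F$ is stable on no $D_i$. For any $\epsilon\in(0,\eta)$ there are $G_i\in C(D_i)$ without roots such that $\|G_i-F\|_{D_i}<\epsilon$. Then $F+\sum_i\chi_i(G_i-F)$ has no root in $D$ and is within $\epsilon$ of $F$, a contradiction. □

### 3.3 Solvable and Unsolvable Classes

The next three theorems apply the criterion in both directions. For a system $G$ without roots and $z\in B$, put

$$G^{z,j}(x)=\min(1,j\|x-z\|)\,G(x).$$

This system has the single root $z$. It is not stable, since the factor multiplying $G$ can be made positive by an arbitrarily small change. It equals $G$ outside the ball of radius $1/j$ about $z$, and $\|G^{z,j}-G\|_B\to\|G(z)\|$ as $j\to\infty$.

**Theorem 2** *Let $F_0\in C(B)$ have a root. If $F_0$ is stable, then some ball about $F_0$ in $C(B)$ is solvable under uniformly consistent simulations. If $F_0$ is not stable, then for every $r>0$ the class $\mathcal M$ of systems with exactly one root and $\|F-F_0\|_B<r$ is not solvable, even under the Gaussian simulation.*

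**Proof:** The stable systems form an open set, so the first assertion follows from corollary 1.2.

For the second, let $\mathcal U$ be the set of systems that are not stable, have exactly one root, and satisfy $\|F-F_0\|_B<r/8$. Having a root and not being stable are closed conditions. Having no two roots at distance $1/k$ or more is an open condition. So $\mathcal U$ is a $G_\delta$ subset of $C(B)$, and hence a Baire space. It is nonempty, since it contains $G^{z,j}$ when $z$ is a root of $F_0$, $G$ is close to $F_0$ and has no root, and $j$ is large.

Choose $\delta\le1/2$ with $\omega_{F_0}(\delta)<r/8$. If $\mathcal M$ is solvable, theorem 1 gives closed certificates with the strong refinement property. Those with domains of diameter less than $\delta$ cover $\mathcal U$, and each is satisfied by a closed subset of $C(B)$. By Baire's theorem one of them, $(D,A)$ with measure $\mu$, is satisfied by all members of $\mathcal U$ within some distance $\epsilon$ of some $F_1\in\mathcal U$. We may take $\epsilon<r/8-\|F_1-F_0\|_B$. The root $x_1$ of $F_1$ lies in $D$.

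Choose $G$ without roots such that $\|G-F_1\|_B<\epsilon/3$. Near $x_1$ choose $z$ with $\|G(z)\|<\epsilon/3$ and $\mu(\{z\})=0$. For large $j$, $G^{z,j}$ belongs to $\mathcal U$ and is within $\epsilon$ of $F_1$, so it satisfies $(D,A)$. Since $\|G^{z,j}-G\|_\mu\to0$, we get $G|_D\in A$.

Finally take $w\in B$ with $\|w-x_1\|=\delta$. Then $w\notin D$ and $\|G(w)\|<\epsilon/3+3r/8$. For large $j$, $G^{w,j}$ belongs to $\mathcal M$ and equals $G$ on $D$. It satisfies $(D,A)$ and has no root in $D$, contradicting (3.1). □

By a "modulus" we mean a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For a nonempty set $\Omega$ of moduli, let $\mathcal M_\Omega$ be the class of systems that have at least one root and satisfy $\|F(x)-F(y)\|\le K\omega(\|x-y\|)$ for some $\omega\in\Omega$ and $K<\infty$.

**Theorem 3** *Under standard simulations the following are equivalent.*

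*(a) $\mathcal M_\Omega$ is solvable.*

*(b) $\mathcal M_\Omega$ is strongly solvable.*

*(c) There is a modulus $\omega_0$ such that every $\omega\in\Omega$ satisfies $\omega(s)=O(\omega_0(s))$ as $s\to0$.*

**Proof:** Assume (c). For each dyadic cube $D$ and integer $K$ let

$$A=\{G\in C(D):\text{ for some }z\in D,\ \|G(x)\|\le K\omega_0(\|x-z\|)\text{ for all }x\in D\}.$$

This certificate is closed for normalized Lebesgue measure. Indeed, along a subsequence of a convergent sequence in $A$, the functions converge a.e. and the points $z$ converge. The inequality then holds for the limit a.e., and everywhere by continuity. Each $F\in\mathcal M_\Omega$ satisfies such a certificate with $D=B$, and small subcubes containing $z$ give the strong refinement property. So (b) holds, and (b) implies (a).

Assume (a). The subclass $\mathcal M'$ with exactly one root is strongly solvable. From a family given by theorem 1, enumerate the certificates $(D_k,A_k)$, $k\geq1$, with $D_k\ne B$, allowing repetitions. Every member of $\mathcal M'$ satisfies one of them. Choose $z\in B$ that is not an atom of any of their measures. Identify a scalar function $f$ with $(f,0,\ldots,0)'$.

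A positive Lipschitz function $g$ cannot satisfy $(D_k,A_k)$. If it did, $g^{w,j}$ with $w\notin D_k$ and $j$ large would contradict (3.1), since by concavity of the moduli it belongs to $\mathcal M'$. As $A_k$ is closed and $z$ is not an atom, there is an $s(g,k)>0$ such that

$$0\le f\le g,\quad f(x)=g(x)\text{ for }\|x-z\|\ge s(g,k)\quad\Longrightarrow\quad f|_{D_k}\notin A_k.\tag{3.2}$$

We will choose positive rationals $h_k$, decreasing strictly to $0$, and nonincreasing positive rationals $s_k$. Put $u_i(x)=\min(1,\|x-z\|/s_i)$ and

$$g_k=h_k+\sum_{i<k}(h_i-h_{i+1})u_i,\qquad f=\sum_{i\ge1}(h_i-h_{i+1})u_i.$$

Set $h_0=s_0=1$. For each possible history $\pi=(h_1,s_1,\ldots,h_{k-1},s_{k-1})$ and each integer $p$ with $2^{-p}<h_{k-1}$, fix a positive rational $\sigma_\pi(p)\le\min(s_{k-1},s(g_k,k))$, where $g_k$ is formed with $h_k=2^{-p}$. There are countably many histories. So a diagonal choice gives a sequence $\sigma(p)\downarrow0$ such that, for each $\pi$, $\sigma(p)\le\sigma_\pi(p)$ for all large $p$. Define the modulus

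$$\omega_0(s)=\sum_{p\geq1}2^{-p}\min(1,s/\sigma(p)).$$

Suppose some $\omega\in\Omega$ is not $O(\omega_0)$. Then $2^p\omega(\sigma(p))$ is unbounded, because for $\sigma(p+1)\le s\le\sigma(p)$ we have $\omega(s)\le\omega(\sigma(p))$ and $\omega_0(s)\ge2^{-p-1}$. At step $k$ we can therefore choose $p$ so that $h_k=2^{-p}$ and $s_k=\sigma_\pi(p)$ satisfy $h_k<h_{k-1}$ and $h_k\le2^{-k}\omega(s_k)$. Concavity gives

$$|u_k(x)-u_k(y)|\le\min(1,\|x-y\|/s_k)\le\omega(\|x-y\|)/\omega(s_k).$$

Hence $|f(x)-f(y)|\le\omega(\|x-y\|)$. The only root of $f$ is $z$, so $f\in\mathcal M'$. But $0\le f\le g_k$, with $f=g_k$ at distance $s_k$ or more from $z$. By (3.2), $f$ satisfies no $(D_k,A_k)$. This contradiction proves (c). □

**Corollary 3.1** *For each $d$ and $m$ there is one procedure such that $X_n$ converges a.s. to a root for every Hölder continuous system that has a root and every standard simulation of it.*

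**Proof:** Each $s^\gamma$, $0<\gamma\le1$, is $O(\omega_0(s))$ for $\omega_0(s)=\sum_{q\ge1}2^{-q}s^{1/q}$. □

Without a common modulus, convergence to a single root depends on the number of equations.

**Theorem 4** *(i) Let $m=1$. The class of continuous functions that take both signs is strongly solvable under standard simulations.*

*(ii) Let $m=d\ge2$, and let $c$ be the center of $B$. The class $\mathcal M$ of continuous systems with $F(x)=x-c$ on the boundary of $B$ is solvable under uniformly consistent simulations. It is not strongly solvable, even under the Gaussian simulation.*

**Proof:** (i) For rational points $p,q\in B$ take the segment $D=[p,q]$ and $A=\{f:f(p)\le0\le f(q)\}$. This certificate is closed for the measure with mass $1/2$ at each endpoint. Repeated bisection gives the strong refinement property.

(ii) Members of $\mathcal M$ have degree one and are stable, so corollary 1.2 gives the first assertion.

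Let $\Phi$ be the closure in $C(B)$ of the homeomorphisms of $B$ that fix each boundary point. For $0<\epsilon<1/2$ and a continuous function $a$ from the unit sphere to $[0,\epsilon)$, define

$$\kappa_a(c+\rho u)=c+\epsilon\,\frac{(\rho-a(u))^+}{\epsilon-a(u)}\,u,\qquad0\le\rho\le\epsilon,\ \|u\|=1,$$

and let $\kappa_a$ be the identity elsewhere. This map sends the set $\{\rho\le a(u)\}$ to $c$. It belongs to $\Phi$, since $(1-s)\kappa_a+s\,\mathrm{id}$ is a homeomorphism for $0<s\le1$. Thus

$$\mathcal U=\{\phi-c:\ \phi\in\Phi,\ \operatorname{diam}\phi^{-1}(c)\ge1/4\}$$

is nonempty (take $\epsilon=1/3$ and $a\equiv1/4$). It is contained in $\mathcal M$ and closed in $C(B)$.

Suppose $\mathcal M$ is strongly solvable. By theorem 1 and Baire's theorem there are $\phi_1-c\in\mathcal U$, $\epsilon\in(0,1/2)$, and a closed certificate $(D,A)$ obeying (3.1), with $\operatorname{diam}D<1/4$, that is satisfied by every member of $\mathcal U$ within $3\epsilon$ of $\phi_1-c$. Let $\mu$ be its measure.

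Choose a homeomorphism $h\in\Phi$ with $\|h-\phi_1\|_B<\epsilon$. Let $O$ be the open ball of radius $\epsilon$ about $c$. The open set $V=h^{-1}(O)$ lies in the interior of $B$ and contains $\phi_1^{-1}(c)$. So it has diameter greater than $1/4$, and contains a point $w\notin D$. Follow $h$ by a homeomorphism that is the identity outside $O$ and moves $h(w)$ to $c$. The resulting homeomorphism $\psi$ has $\psi(w)=c$, $\psi(V)=O$, and $\psi=h$ outside $V$.

All but countably many open rays from $c$ are null for the image of $\mu$ under $\psi$. Since $d\ge2$, every nonempty open set meets uncountably many rays. We can therefore choose $y_i=c+\rho_iu_i\in O$, $i=1,2$, on null rays, with $\|\psi^{-1}(y_1)-\psi^{-1}(y_2)\|>1/4$. Put

$$a_j(u)=\max_{i=1,2}\rho_i(1-j\|u-u_i\|)^+,\qquad\psi_j=\kappa_{a_j}\circ\psi.$$

Then $\psi_j-c\in\mathcal U$. Also $\psi_j=h$ outside $V$, and both maps send $V$ into $O$, so $\|\psi_j-\phi_1\|_B<3\epsilon$. Hence $\psi_j-c$ satisfies $(D,A)$. Since $\kappa_{a_j}$ tends to the identity off the two rays, $\|\psi_j-\psi\|_\mu\to0$. Thus $\psi-c\in\mathcal M$ satisfies $(D,A)$. Its only root is $w\notin D$, contradicting (3.1). □

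## 4 An Estimator with the Cluster Point Property

The search in theorem 1 is tailored to a class. We now show that a single explicit natural procedure handles all stable systems. The following notions are due to Simon (1998).

**Definition 6** *Continuous $\mathcal F_n$ measurable estimators $H_n:B\to\Re^m$ have the "cluster point property" if a.s., at every cluster point $x$ of $\{X_n\}$,*

$$\lim_{\alpha\to0}\limsup_n\sup_{y\in B,\ \|y-x\|<\alpha}\|H_n(y)-F(y)\|=0.$$

*The "natural procedure" takes $X_{n+1}$ to be a root of $H_n$, chosen by any measurable rule. If $H_n$ has no root, $X_{n+1}$ is the next unused term of an i.i.d. uniform sequence in $B$.*

### 4.1 Construction of the Estimator

We let the design determine the local resolution. This idea is used by Kulkarni, Posner and Sandilya (2002) for prediction along arbitrary sampling processes. The count in theorem 6(iii) follows the zooming argument of Kleinberg, Slivkins and Upfal (2008).

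Let $N_k=k^24^k$. A dyadic cube $Q$ of level $k\ge1$ is "ripe" at time $n$ if at least $N_k$ of the first $n$ runs were made in $Q$. Average the outputs of the first $N_k$ such runs, after truncating each coordinate to $[-2^k,2^k]$, and call the result $\bar y_Q$. Put

$$y_Q=\bar y_Q\,1\{\|\bar y_Q\|>k2^{-k}\},\qquad\varphi_Q(x)=\min\big(1,(2-2^k\operatorname{dist}(x,Q))^+\big).$$

To form $H_n$, start from $H=0$. Go through the finitely many ripe cubes in order of nondecreasing level, each time replacing $H$ by $(1-\varphi_Q)H+\varphi_Qy_Q$.

**Theorem 5** *Let $F$ be continuous. For every procedure with $\beta(t_n)\to0$ a.s., the estimators $H_n$ have the cluster point property, and*

$$H_n(X_{n+1})-F(X_{n+1})\to0\quad a.s.\tag{4.1}$$

**Proof:** There is a constant $M$ with $E(\|Y_i\|^2\mid\mathcal F_{i-1})\le M$. Truncation at $2^k$ changes the conditional mean of a coordinate by at most $M2^{-k}$.

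Fix a cube $Q$ of level $k$ and a coordinate. Whether run $i$ is among the first $N_k$ runs in $Q$ is $\mathcal F_{i-1}$ measurable. So the conditionally centered truncated outputs of those runs sum to a martingale $S_n$, with increments bounded by $R=2^{k+1}$ and total conditional variance at most $V=MN_k$. The inequality of Freedman (1975) states that

$$P\big(\sup_n|S_n|>u\big)\le2\exp\Big(-\frac{u^2}{2(V+Ru)}\Big).$$

For $u=N_k2^{-k}$ the bound is $2\exp(-k^2/(2M+4))$. This is summable over all coordinates, cubes and levels.

Let $\beta_k$ be the supremum of the averages of $\beta(t_n)$ over $N_k$ distinct indices, so that $\beta_k\to0$. Almost surely there is a $k_0$ such that, for each ripe $Q$ of level $k\ge k_0$ and each $x$ with $\varphi_Q(x)>0$,

$$\|\bar y_Q-F(x)\|\le e_k\equiv\sqrt m\,(M+1)2^{-k}+\beta_k+\omega_F\big((2+\sqrt d)2^{-k}\big).\tag{4.2}$$

Suppose $x$ is within $2^{-k}$ of a ripe cube of level $k\ge k_0$. That cube has weight $1$ at $x$ and erases the earlier value. So $H_n(x)$ is a convex combination of values $y_Q$ from ripe cubes of level at least $k$ with $\varphi_Q(x)>0$. Hence

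$$\|H_n(x)-F(x)\|\le r_k\equiv\sup_{j\ge k}(e_j+j2^{-j}),\tag{4.3}$$

and $r_k\to0$.

If $x$ is a cluster point, some cube of level $k$ containing $x$ eventually becomes ripe. From then on (4.3) holds throughout the ball of radius $2^{-k}$ about $x$, which gives the cluster point property. At most $2^{kd}N_k$ runs are made in unripe cubes of level $k$, so (4.3) also gives (4.1). □

**Corollary 5.1** *Every class that is (strongly) solvable in either model is (strongly) solved by a natural procedure whose estimators have the cluster point property, provided the estimators and the rule for choosing among roots may depend on the class.*

**Proof:** The procedure in theorem 1 has $t_n\to\infty$ and $F(X_n)\to0$. By (4.1), $H_n(X_{n+1})\to0$. So the estimators $H_n-H_n(X_{n+1})$ have the cluster point property, and they vanish at $X_{n+1}$. □

### 4.2 Convergence of the Natural Procedure

**Theorem 6** *Run the natural procedure based on $\{H_n\}$, with any rule for choosing among roots.*

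*(i) If $F$ is stable and $\beta(t_n)\to0$ a.s., then $F(X_n)\to0$ a.s.*

*(ii) If $F$ is Lipschitz and has a root, and the simulation is unbiased, then $F(X_n)\to0$ a.s.*

*(iii) If in (ii) there are a root $x^*$ and an $a>0$ with $\|F(x)\|\ge a\|x-x^*\|$ on $B$, then a.s.*

$$\#\{n:\|X_n-x^*\|>\epsilon\}=O\big(\epsilon^{-2}\log^{d+4}(1/\epsilon)\big)\quad\text{as }\epsilon\to0.$$

**Proof:** For (i) and (ii) we follow Simon's argument. By (4.1) it suffices to show that only finitely many points are drawn at random. Suppose infinitely many are drawn. Then *a.s.* every dyadic cube eventually becomes ripe.

In (i), (4.3) shows that $H_n\to F$ uniformly, so $H_n$ has a root for all large $n$. In (ii), $e_k=O(2^{-k})$. By (4.2), every ripe cube of sufficiently high level whose weight is positive at a root $x^*$ has $y_Q=0$. So $H_n(x^*)=0$ for all large $n$. In both cases the random draws stop, a contradiction.

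For (iii), let the level of run $n$ be the largest $k$ such that $X_n$ lies in a cube of level $k$ that is ripe at time $n-1$, or $0$ if there is none. A run of level $k$ is made in an unripe cube of level $k+1$, and each such cube receives at most $N_{k+1}$ runs while unripe. We may therefore discard the finitely many runs that are drawn at random or have level below $k_0$.

For a remaining run of level $k$, (4.3) gives $\|X_n-x^*\|\le r_k/a=O(k2^{-k})$. Only $O(k^d)$ cubes of level $k+1$ meet this ball, so there are $O(k^{d+2}4^k)$ such runs. If $\|X_n-x^*\|>\epsilon$ then $2^k=O(\epsilon^{-1}\log(1/\epsilon))$. Summing over these $k$ gives the bound. □

## 5 Discussion

For continuous systems on a cube, the existence of a convergent procedure does not depend on monotonicity, orientation or a Lyapunov function. It depends on whether the presence of a root can be checked by simulating only near that root. Stability allows such a check even when the rate at which the bias vanishes is unknown. A common modulus of continuity allows it when that rate is known, and remark 2 shows that this knowledge can be essential.

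The results also locate the limits of Simon's method. His cluster point property is available for every continuous system. His smoothness and rank conditions can be replaced by stability, and by theorem 2 no procedure succeeds on all systems with roots in a neighborhood of an unstable one. For Lipschitz systems with unbiased simulation and a unique, linearly growing root, theorem 6(iii) gives the count corresponding to the Robbins-Monro rate $n^{-1/2}$, up to logarithms, in every dimension.

That bound counts runs and does not bound the error of the last iterate. The search in theorem 1 establishes existence only, and we claim neither a rate nor practical efficiency for it. Our estimator is not a least squares or Kriging estimator, so Simon's conjectures about those particular estimators are not addressed here.
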